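# How Fast do Parameter Errors Add Up?

Claude

*Autonomous unpublished manuscript*

## Abstract

An error in one parameter of a belief network cannot be magnified: Chan and Darwiche proved that the log-odds of a query moves no further than the log-odds of the parameter. In practice, however, all $n$ tables of a network are inexact at once. For errors of size $\epsilon$, their theorem then gives a bound of order $n\epsilon$, and known composition theorems reduce this to order $\sqrt n\,\epsilon$ when the events queried are not too improbable. In this paper, we go below the square root using only the structure of the network. For networks whose separators have at most $w$ instantiations, we prove that the worst-case growth rate is $n^{1/2-\Theta(1/w^2)}$. We also prove a tight bound in which only the errors on the ancestors of a single observed or queried variable are added, so that network size plays no role. Both bounds allow changes of arbitrary size, multi-valued variables and deterministic tables.

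## 1. Introduction

A belief network specifies a joint distribution by attaching a conditional probability table (CPT) to each node of a directed acyclic graph (Pearl, 1988). The table entries, called parameters, come from experts or from data. One therefore needs to know how far a query $Pr(y\mid\mathbf e)$ can move when they are revised.

For one parameter, the question was settled by Chan and Darwiche (2002, Theorem 3.3). Write $O$ and $O'$ for odds before and after a change. If a parameter $\theta_{x|\mathbf u}$ of a binary variable is changed, together with its complement, then

$$|\ln O'(y\mid\mathbf e)-\ln O(y\mid\mathbf e)|\le|\ln O'(x\mid\mathbf u)-\ln O(x\mid\mathbf u)|.\tag{1}$$

This inequality is tight, but it loses its force when applied many times. Take a monitoring network with 10,000 binary variables, in which components are roots and each sensor depends on at most two components. Let $y$ be the failure of a component and $\mathbf e$ a set of sensor readings, with $Pr(y,\mathbf e)=Pr(\overline y,\mathbf e)=10^{-5}$. Suppose every parameter may be wrong by .01 in log-odds. Adding up the errors allows the log-odds of the query to move by 100 or more. The square-root bound recalled in Section 2 confines the query only to $[.008,.992]$. We will see that it must stay in $[1/3,2/3]$.

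The square root cannot be improved for all networks, because the majority of $n$ fair coins attains it. This leaves open whether the networks we can compute with are ever that sensitive. We obtain three main results:

1. a bound for networks of width $w$ in which the errors are combined in the $\ell_q$ norm, with $q=2+c/w^2$, instead of the $\ell_1$ or $\ell_2$ norm;
2. a family of polytrees showing that this exponent is optimal, up to the value of the absolute constant $c$;
3. a tight bound for all networks in which the sum of all errors is replaced by the largest sum over the ancestors of one observed or queried variable.

Section 2 sets up the measures of change and of structure. Section 3 states the results and combines them into an extension of Inequality 1. Section 4 compares them with earlier work and returns to the example, and Section 5 concludes. Appendix A contains the proofs.

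## 2. The Measurement of Simultaneous Changes

We consider two networks with the same graph on $n$ finite-valued variables. Their parameters are $\theta_{x|\mathbf u}$ and $\theta'_{x|\mathbf u}$, and their distributions are $Pr$ and $Pr'$. We assume that the same parameters are zero in both, since otherwise some log-odds change is infinite.

### 2.1 Parameters and Queries

A *row* is the distribution of a variable $X$ given one parent instantiation $\mathbf u$. We measure its change by the distance of Chan and Darwiche (2005):

$$\epsilon_{X|\mathbf u}=\max_x\ln\frac{\theta'_{x|\mathbf u}}{\theta_{x|\mathbf u}}-\min_x\ln\frac{\theta'_{x|\mathbf u}}{\theta_{x|\mathbf u}},$$

where $x$ ranges over the nonzero entries. For binary $X$, this is the right side of Inequality 1. We put $\epsilon_X=\max_{\mathbf u}\epsilon_{X|\mathbf u}$ and $\|\epsilon\|_q=(\sum_X\epsilon_X^q)^{1/q}$.

A *finding* $\alpha$ is a conjunction of conditions $X\in A_X$, one for each variable that it mentions. We consider only findings of positive probability. The *surprise* of $\alpha$ is $L(\alpha)=-\ln Pr(\alpha)$, and $L'(\alpha)$ is defined from $Pr'$ in the same way. Both $y,\mathbf e$ and $\overline y,\mathbf e$ are findings, and

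$$\ln O(y\mid\mathbf e)=L(\overline y,\mathbf e)-L(y,\mathbf e).\tag{2}$$

It is therefore enough to bound changes in surprise. Two such bounds follow from earlier work:

$$|L'-L|\le\|\epsilon\|_1,\qquad\qquad\bigl|\sqrt{L'}-\sqrt L\bigr|\le\|\epsilon\|_2/\sqrt8.\tag{3}$$

The first holds because each parameter of $X$ changes by a factor between $e^{-\epsilon_X}$ and $e^{\epsilon_X}$. The second is a consequence of the composition theorem for bounded-range mechanisms in differential privacy (Cesar & Rogers, 2021). We use them only for comparison.

### 2.2 Network Structure

An *elimination tree* (see Darwiche, 2009) is here a rooted tree in which each node has at most two children and hosts at most one CPT, and each CPT is hosted exactly once. The *separator* $\mathbf S_v$ of a node $v$ consists of the variables that appear both in a CPT of the subtree at $v$ and in a CPT outside it. A network has *width at most $w$* if it has an elimination tree in which every separator has at most $w$ instantiations.

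If the moral graph has treewidth $\tau$ and no variable has more than $d$ values, the width is at most $d^{\tau+1}$. To see this, take a jointree and duplicate clusters until it has the required form. Each separator then lies within a cluster.

Our second measure concerns ancestors. Let $An(V)$ consist of $V$ and its ancestors. The *ancestral error* of a finding is

$$R(\alpha)=\max_{V\text{ mentioned by }\alpha}\ \sum_{X\in An(V)}\epsilon_X.$$

## 3. The Sensitivity of Queries to Simultaneous Changes

The bounds in (3) have exponents 1 and 2. Our main theorem shows that a bound on the width always allows an exponent above 2.

**Theorem 3.1** *There is an absolute constant $c\in(0,1/2]$ with the following property. If a network has width at most $w$ and $q=2+c/w^2$, then for every change of its parameters and every finding $\alpha$,*

$$\left|(1+L'(\alpha))^{1/q}-(1+L(\alpha))^{1/q}\right|\le28\,\|\epsilon\|_q.$$

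We make two observations about this bound.

- If every table changes by at most $\epsilon$, then $\|\epsilon\|_q\le\epsilon\,n^{1/2-c/(5w^2)}$. Hence every class of networks with bounded treewidth and bounded domains is polynomially less sensitive than majority.
- Nothing is assumed about the parameter values. In particular, influence need not decay along the edges.

The next theorem shows that the dependence on $w$ is the right one.

**Theorem 3.2** *Let $w\ge2$ and $\gamma=\max\{.3,\ 1/2-100/w^2\}$. For every $N=2^d$, there is a polytree of width at most $w$, with $N$ binary roots and $2N-1$ variables, and a finding $\alpha$ on its sink with $1/28\le Pr(\alpha)\le27/28$, such that adding $\epsilon$ to the log-odds of every root gives*

$$\left|\frac{d\,Pr'(\alpha)}{d\epsilon}\right|_{\epsilon=0}\ge\frac{N^\gamma}{11}.$$

*Consequently, the inequality of Theorem 3.1 fails for $q\ge2+700/w^2$, even if 28 is replaced by a constant depending on $w$ and $q$.*

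Unlike Inequality 1, our bounds involve the probability of the finding. This cannot be avoided.

**Example 3.1** *Consider a binary chain $X_1\to\cdots\to X_n$, which has width 2. Let $X_1$ be a fair coin. Let each later variable be a fair coin if its parent is true, and false otherwise. The finding that $X_n$ is true has $L=n\ln2$. Adding $\epsilon$ to the log-odds of each coin changes $L$ by $n\epsilon/2$, to first order. Errors therefore do add linearly for exponentially improbable findings, and the two sides of Theorem 3.1 agree here up to a constant factor.*

The polytrees of Theorem 3.2 amplify errors by funnelling them into one variable with many ancestors. One might expect the same effect from observing many variables with few ancestors each. At a given level of surprise this is impossible, however the ancestor sets overlap.

**Theorem 3.3** *For every network, every change of its parameters and every finding $\alpha$, with $R=R(\alpha)$,*

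$$e^{-R}L(\alpha)\le L'(\alpha)\le e^{R}L(\alpha).$$

**Example 3.2** *Let each of $m$ variables be the conjunction of its own $r$ roots, and let each root be true with probability $p$. The finding that all $m$ variables are false has $L=-m\ln(1-p^r)$. Add $\epsilon$ to the log-odds of every root, so that $R=r\epsilon$. If $p\to0$ and $mp^r\to L_0$, then $L\to L_0$ and $L'\to e^RL_0$. Subtracting $\epsilon$ gives $L'\to e^{-R}L_0$. Both sides of Theorem 3.3 are thus tight, for every $L_0$, $r$ and $\epsilon$.*

We now return to the odds of a query.

**Corollary 3.1** *Suppose that $Pr(y,\mathbf e)$ and $Pr(\overline y,\mathbf e)$ are at least $e^{-L^*}$. Change all the tables as in Section 2, and let $R=R(y,\mathbf e)$ and $\beta=28\|\epsilon\|_q$, with $q$ as in Theorem 3.1. Then change the log-odds of one parameter of a binary variable by a further $\eta$. The total change in $\ln O(y\mid\mathbf e)$ has absolute value at most*

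$$|\eta|+\min\left\{8\beta(1+L^*)^{1-1/q}+8\beta^q,\ \ (e^R-e^{-R})L^*\right\}.$$

When all $\epsilon_X$ are zero, this is Inequality 1. The second term is the cost of letting every other parameter change as well.

## 4. Errors that (Don't) Accumulate

### 4.1 Earlier Bounds

Chan and Darwiche (2005) extended Inequality 1 to arbitrary changes through a distance between joint distributions. That distance adds over CPTs with disjoint families (Chan & Darwiche, 2004), so it grows linearly with the number of changed roots. The bounds of Renooij and van der Gaag (2004) concern one parameter at a time. Leonelli, Smith, and Wright (2024) bound effects in total variation through the diameters of CPTs. This gives attenuation along weak dependencies, but not along deterministic ones.

The condition $\epsilon_{X|\mathbf u}\le\epsilon$ is known in differential privacy as bounded range. Its composition has been studied by Dong, Durfee, and Rogers (2020) and Cesar and Rogers (2021), and its optimal Gaussian form is given by Chen, Pandey, and Awan (2026). These results allow each variable to depend on all earlier ones. They cover majority, and so cannot go below the square root.

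Several ideas in our proofs come from other areas.

- Valiant (1984) and Boppana (1989) determined how much read-once Boolean formulas can amplify a bias, and Steinberger (2013) did so for sequential programs of constant width. We use Valiant's construction for small $w$ in Theorem 3.2.
- The closest precedent for Theorem 3.1 is by Jain, Koehler, Liu, and Mossel (2019). They show that finite-alphabet message passing on a regular tree misses the reconstruction threshold, by an amount lying between two inverse powers of the alphabet size. We borrow their ideas of tracking and quantizing a conditional mean, and of exploiting the gap between a Gaussian and a variable with few values. Our comparison in convex order finds the exact power $w^{-2}$ for our problem and handles unbalanced trees.
- A separator can carry influence in both directions. Lemma A.3 removes this difficulty by an infinitesimal analogue of the reduction from interactive to non-interactive mechanisms of Vadhan and Zhang (2023). The additional fact we need is that the reduction does not increase the number of states.
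- Theorem 3.3 adapts the coding argument of Paturi, Pudlák, and Zane (1997) to weighted, multi-valued and non-uniform variables. Corresponding sensitivity bounds for CNF formulas under the uniform distribution are due to Traxler (2009) and Scheder and Tan (2013).

### 4.2 Certifying a Query

In the monitoring network of Section 1, we have $L^*=\ln10^5$ and $\|\epsilon\|_2\le1$. The second bound in (3) allows the log-odds of the query to move by 4.8, which gives the interval $[.008,.992]$. But each set $An(V)$ has at most three members, so $R\le.03$. Corollary 3.1 limits the change to

$$(e^{.03}-e^{-.03})\ln10^5<\ln2,$$

and the query stays in $[1/3,2/3]$. The same guarantee holds for a network of any size with these values of $R$ and $L^*$.

More generally, suppose $L^*$ is fixed and we want a fixed accuracy in the query. Adding errors asks for parameters accurate to order $1/n$, and composition asks for order $1/\sqrt n$. For width $w$, the accuracy that is sufficient, and necessary in the worst case, is $n^{-1/2+\Theta(1/w^2)}$. If $|An(V)|\le r$ for every observed or queried variable $V$, accuracy of order $1/r$ is enough.

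## 5. Conclusion

We have extended the log-odds bound of Chan and Darwiche to simultaneous changes in all parameters, with rates below the linear and square-root rates previously available. Width lowers the exponent by $\Theta(1/w^2)$, and small ancestor sets remove the dependence on network size. Theorem 3.3 has exact constants and can be used numerically. Theorem 3.1 is a statement about growth rates: the constant $c$ from our proof is very small, and we have not determined the best exponent for any particular $w$.

## Appendix A. Proofs

For $t\in[0,1]$, let $Pr^t$ be the network whose rows are proportional to $\theta_{x|\mathbf u}^{1-t}(\theta'_{x|\mathbf u})^t$ on the nonzero entries. Write $\theta^{(t)}_{x|\mathbf u}$ for its parameters. The *score* $s_{x|\mathbf u}=\partial_t\ln\theta^{(t)}_{x|\mathbf u}$ equals $\ln(\theta'_{x|\mathbf u}/\theta_{x|\mathbf u})$ minus the mean of this quantity under the row. So the scores of a row have mean zero and lie in an interval of length $\epsilon_{X|\mathbf u}$. In particular, $|s_{x|\mathbf u}|\le\epsilon_X$. Below, $L=-\ln Pr^t(\alpha)$ and $\dot L=\partial_tL$.

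For a random variable $V$ of mean zero, let $F_V(z)=E(V-z)_+$. We write $V\preceq W$ if $E\phi(V)\le E\phi(W)$ for every convex $\phi$, and $V\oplus W$ for a sum of independent copies. We use the following standard facts about mean-zero variables (Shaked & Shanthikumar, 2007, Section 3.A).

- $V\preceq W$ if and only if $F_V\le F_W$.
- $V\preceq W$ if and only if the two can be coupled so that $E[W\mid V]=V$ (Strassen, 1965).
- The order is preserved by scaling and by adding an independent variable.

Also, if $V\preceq aB$ and $W\preceq bB$ with $a,b\ge0$, then convexity gives $V+W\preceq(a+b)B$ under any coupling. In particular, $aB\preceq(a+b)B$.

Theorem 3.1 needs three lemmas. The first constructs a comparison variable, the second applies it to processes on trees, and the third reduces a belief network to such a process.

**Lemma A.1** *There is an absolute constant $c_0\in(0,1/2]$ with the following property. Let $k\ge1$, $\delta=c_0/k^2$ and $q=2+\delta$. Let $B$ have density*

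$$p(z)=(1-\delta)\varphi(z)+\tfrac\delta2e^{-|z|},$$

*where $\varphi$ is the standard normal density. Suppose $Z\preceq B$ takes at most $k$ values, and $a,b>0$ satisfy $a^q+b^q=1$ and $1/4\le a^q\le3/4$. Then $aZ\oplus bB\preceq B$.*

**Proof** We show that $aB\oplus bB$ exceeds $B$ only slightly and only on a bounded interval, and that replacing one copy of $B$ by $Z$ removes the excess. The constants below are uniform over $0<\delta\le1/2$. Note that $a,b\in[.5,.9]$.

*The excess.* Let $G$ be standard normal and $s=\sqrt{a^2+b^2}$. Then $1\le s^2\le2^{\delta/q}$, so $s\le1+\delta\le3/2$. For $z\ge0$,

$$F_{sG}(z)-F_G(z)=\int_1^s\varphi(z/r)\,dr\le\delta\,\varphi(2z/3).$$

The law of $aB\oplus bB$ is a mixture of $sG$, with weight $(1-\delta)^2$, and three sums that involve a Laplace variable, with total weight at most $2\delta$. Since $1.1\times.9<1$, each such sum $V$ has $Ee^{1.1V}$ bounded by an absolute constant. Moreover, $F_V(z)\le e^{-1.1z}Ee^{1.1V}$. For $z\ge0$ we have $F_B(z)=(1-\delta)F_G(z)+\frac\delta2e^{-z}$, and hence

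$$F_{aB\oplus bB}(z)-F_B(z)\le\delta\left(C_1e^{-1.1z}-\tfrac12e^{-z}\right)$$

for an absolute constant $C_1$. The left side is even in $z$, because $F_V(-z)=F_V(z)+z$ for symmetric $V$. So it is at most $C_1\delta$ everywhere, and at most 0 for $|z|\ge z_0$, where $z_0$ is an absolute constant.

*The saving.* Let $D=F_B-F_Z\ge0$. The values of $Z$ cut $[-1,1]$ into at most $k+1$ intervals on which $F_Z$ is affine. On each of them, $D''=p\ge\rho$, where $\rho=\varphi(1)/2$. If such an interval has midpoint $z$ and length $\ell$, then $D(z+u)+D(z-u)\ge\rho u^2$ for $0\le u\le\ell/2$. The integral of $D$ over it is thus at least $\rho\ell^3/24$. Summing, and using the convexity of $\ell^3$,

$$\int_{-1}^1D(u)\,du\ge\frac{\rho}{3(k+1)^2}.$$

Now

$$F_{aB\oplus bB}(z)-F_{aZ\oplus bB}(z)=\frac{a^2}{b}\int D(u)\,p\!\left(\frac{z-au}{b}\right)du.$$

This is nonnegative for every $z$. When $|z|\le z_0$ and $|u|\le1$, the density in the integrand is at least $\varphi(2z_0+2)/2$. So for $|z|\le z_0$ the difference is at least $c_1/k^2$, for an absolute $c_1>0$.

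Taking $c_0=\min\{1/2,\,c_1/C_1\}$ gives $F_{aZ\oplus bB}\le F_B$ everywhere. $\square$

A *$k$-state process* is defined on a rooted tree with at most two children per node. Each node $v$ has a random seed and a finite-valued *increment* $\xi_v$ of mean zero, with $|\xi_v|\le\epsilon_v$. All seeds and increments are independent. The node also has a *state* $T_v$, which takes at most $k$ values and is a function of its seed, its increment and the states of its children.

Let $\Sigma_v$ be the sum of the increments in the subtree at $v$, and let $Z_v=E[\Sigma_v\mid T_v]$. The *output* of the process is $Z=Z_{\rm root}$. Its *weight* is $m=\sum_v\epsilon_v^q$.

**Lemma A.2** *With $q$ and $B$ as in Lemma A.1, every $k$-state process satisfies:*

*(a) $Z\preceq14\,m^{1/q}B$;*

*(b) $\ln Ee^{\lambda Z}\le\ln(4/3)+|28\lambda|^qm$ for every real $\lambda$.*

**Proof** We use two ways of removing a piece of the process. To remove the increment at $v$, let $J=P=\xi_v$. To remove the subtree at a non-root node $v$, let $J=T_v$ and $P=Z_v$.

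Conditionally on $J$, what remains is a $k$-state process, with the value of $J$ built into a state function. In the first case its increment at $v$, and $\epsilon_v$, are set to zero. In the second case the subtree is deleted. Call its output $Z^J$. The removed increments are independent of $T_{\rm root}$ given $J$, so $E[\Sigma_{\rm root}\mid J,T_{\rm root}]=P+Z^J$. By Jensen's inequality,

$$Z\preceq P+Z^J,\quad\text{where $P$ is a function of $J$.}\tag{4}$$

We prove both parts by induction on the number of nodes with $\epsilon_v>0$. If there are none, then $Z=0$.

(a) Scale so that $m=1$. Suppose first that some $\epsilon_v^q>1/4$, and remove that increment. Since $|\xi_v|\le1$,

$$\xi_v\preceq\operatorname{sign}(B)\preceq B/E|B|\preceq1.3B.$$

By induction, $Z^J\preceq14(3/4)^{1/q}B\preceq12.6B$ for each value of $J$. So (4) gives $Z\preceq14B$.

Otherwise, take a lowest node $v$ whose subtree has weight at least $1/4$. The node and each of its child subtrees have weight at most $1/4$, so the subtree at $v$ has weight $a^q\in[1/4,3/4]$. Remove it, and put $b^q=1-a^q$. By induction, $Z_v\preceq14aB$, and $Z^J\preceq14bB$ for each value of $J$. Since $Z_v$ takes at most $k$ values, (4) and Lemma A.1 give

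$$Z\preceq Z_v\oplus14bB\preceq14B.$$

(b) Let $\lambda\ne0$ and $m_0=|28\lambda|^{-q}$. By (a), the output of a process of weight at most $m_0$ satisfies $Ee^{\lambda Z}\le Ee^{B/2}\le4/3$. So assume $m>m_0$. We find a piece of weight $m_1>0$ with $\ln Ee^{\lambda P}\le m_1/m_0$.

If some increment has $m_1=\epsilon_v^q>m_0/3$, it will do, because

$$|\lambda|\epsilon_v=\frac{(m_1/m_0)^{1/q}}{28}\le\frac{3m_1}{28m_0}.$$

Otherwise, a lowest subtree of weight $m_1\ge m_0/3$ has $m_1\le m_0$, so it is not the whole tree. It satisfies $\ln Ee^{\lambda P}\le\ln(4/3)\le m_1/m_0$.

In both cases, (4) and induction give

$$\ln Ee^{\lambda Z}\le\frac{m_1}{m_0}+\ln\frac43+\frac{m-m_1}{m_0}.\qquad\square$$

**Lemma A.3** *Fix $t$, a finding $\alpha$, and an elimination tree whose separators have at most $w$ instantiations. There is a $2w$-state process on this tree whose output equals $-\dot L$ with probability at least $e^{-L}$. It has $\epsilon_v=\epsilon_X$ if $v$ hosts the CPT of $X$, and $\epsilon_v=0$ if $v$ hosts none.*

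**Proof** *Recording the finding.* For each node $v$, add a deterministic binary variable $I_v$, whose CPT is also hosted at $v$. It is true exactly when $I_{v'}$ is true for every child $v'$ and the original variable hosted at $v$, if any, satisfies whatever condition $\alpha$ places on it. Then $I_{\rm root}$ indicates $\alpha$. The separator of each non-root node $v$ gains only $I_v$, and we set $\mathbf S_{\rm root}=\{I_{\rm root}\}$. Every $\mathbf S_v$ now has at most $2w$ instantiations. Fix a topological order of the enlarged network.

*Blocks.* A *block* is a set of CPTs together with a subset $\mathbf S$ of the variables they mention. The set $\mathbf S$ must contain every mentioned variable whose own CPT is outside the block. These variables are *inputs*, and the other members of $\mathbf S$ are *responses*. Let $f(\mathbf s)$ be the product of the CPTs, with the variables outside $\mathbf S$ summed out. A *history* $\mathbf h$ is an instantiation of an initial segment of $\mathbf S$ in the topological order.

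With the inputs clamped, $f$ is a distribution on the responses. The law of the responses up to any position does not depend on later inputs. By the chain rule, $f$ is therefore a product of conditional distributions $\kappa(x\mid\mathbf h)$, one for each response given the history before it.

Put $\sigma(x\mid\mathbf h)=\partial_t\ln\kappa(x\mid\mathbf h)$, which has mean zero under $\kappa(\cdot\mid\mathbf h)$. The zeros do not depend on $t$, so we may set $\sigma=0$ where $\kappa=0$, and choose $\kappa$ independently of $t$ after an impossible history. Whenever $f(\mathbf s)>0$, the scores $\sigma$ along $\mathbf s$ sum to $\partial_t\ln f(\mathbf s)$.

*Envelopes.* We define mean-zero variables $W_{\mathbf h}$ by backward recursion:

- if $\mathbf h$ is complete, then $W_{\mathbf h}=0$;
- if the next variable is a response, then $W_{\mathbf h}$ is the mixture of the variables $\sigma(x\mid\mathbf h)+W_{\mathbf hx}$, with weights $\kappa(x\mid\mathbf h)$;
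- if the next variable is an input, then $F_{W_{\mathbf h}}=\max_xF_{W_{\mathbf hx}}$.

The maximum in the last case is convex and piecewise linear. It equals $-z$ far to the left and 0 far to the right. It therefore defines a mean-zero variable, whose values are the kinks and whose probabilities are the jumps in slope. The *envelope* of the block is the variable attached to the empty history.

Suppose each $W_{\mathbf hx}$ takes $j_x$ values. We claim that $W_{\mathbf h}$ takes at most $\sum_xj_x$ values. This is clear for a response. For an input, $F_{W_{\mathbf hx}}$ is the maximum of $-z$, 0 and $j_x-1$ other affine functions. So $F_{W_{\mathbf h}}$ is a maximum of at most $2+\sum_x(j_x-1)$ affine functions, and has at most $\sum_xj_x$ kinks. It follows that the envelope has no more values than $\mathbf S$ has instantiations.

Let $f_v$ and $W_v$ be the factor and envelope of the block formed by the subtree at $v$ and $\mathbf S_v$. Then $W_v$ takes at most $2w$ values. Let $\xi_v$ be the envelope of the *local* block, formed by the CPTs hosted at $v$ and all the variables they mention. Its only nonzero scores are the $s_{x|\mathbf u}$ of one variable, so the recursion gives $|\xi_v|\le\epsilon_v$.

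*Combining blocks.* We claim that

$$W_v\preceq\xi_v\oplus\bigoplus_{v'\text{ child of }v}W_{v'}.\tag{5}$$

Fix $z$. In the subtree block at $v$, set each input to a value $x$ that maximizes $F_{W_{\mathbf hx}}(z-g)$, where $g$ is the score collected along $\mathbf h$. This rule depends only on earlier members of $\mathbf S_v$. If the inputs follow it and the responses follow $\kappa$, the recursion gives

$$F_{W_v}(z)=E\bigl(\partial_t\ln f_v(\mathbf S_v)-z\bigr)_+.$$

Call the local block and the subtree blocks of the children the *parts*. Let $f^j$ be their factors, and let $\mathbf C\supseteq\mathbf S_v$ be the union of their sets $\mathbf S$. By the definition of separators,

$$f_v=\sum_{\mathbf C\setminus\mathbf S_v}\prod_jf^j,\tag{6}$$

and each member of $\mathbf C$ is either an input of the subtree block at $v$ or a response of exactly one part.

Generate $\mathbf C$ in topological order, using the rule for variables of the first kind and the relevant part's $\kappa$ for the second. An instantiation that obeys the rule has probability $\prod_jf^j$, so $\mathbf S_v$ has the same law as above. Differentiating (6) shows that $\partial_t\ln f_v=E[\sum_j\partial_t\ln f^j\mid\mathbf S_v]$. Hence

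$$F_{W_v}(z)\le E\Bigl(\sum_j\partial_t\ln f^j-z\Bigr)_+.\tag{7}$$

At each stage of this generation, let $\mathbf h_j$ be the history of part $j$, let $W^j_{\mathbf h_j}$ be the variable attached to it, and let $g$ be the total score collected by the parts. Put

$$\Phi=F_{\bigoplus_jW^j_{\mathbf h_j}}(z-g).$$

Suppose the next variable receives the value $x$. In each part where it is an input, $W^j_{\mathbf h_jx}\preceq W^j_{\mathbf h_j}$ whatever $x$ is. Restoring the old histories in those parts can thus only increase the new $\Phi$. If the variable is a response of no part, this gives back the old $\Phi$. If it is a response of one part, averaging over $x$ then gives back the old $\Phi$, by the recursion.

So $\Phi$ is a supermartingale. Its final expectation is the right side of (7), and its initial value is $F(z)$ for the right side of (5). Since $z$ was arbitrary, (5) follows.

*The process.* Take the $\xi_v$ as independent increments. Working up from the leaves, we construct states $T_v$ with the law of $W_v$ and with $E[\Sigma_v\mid T_v]=T_v$. Once the children are done, $Q=\xi_v+\sum_{v'}T_{v'}$ has the law of the right side of (5). By Strassen's theorem, we can generate $T_v$ from $Q$ and a fresh seed so that it has the law of $W_v$ and $E[Q\mid T_v]=T_v$. The conditional mean of $\Sigma_v$ given $\xi_v$, the seed and the children's states is $Q$. Therefore $E[\Sigma_v\mid T_v]=T_v$.

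The output thus has the law of $W_{\rm root}$. The subtree block at the root has no inputs and the single response $I_{\rm root}$. This response is true with probability $e^{-L}$, and its score is then $-\dot L$. $\square$

**Theorem 3.1** *For width at most $w$ and $q=2+c/w^2$, we have $|(1+L'(\alpha))^{1/q}-(1+L(\alpha))^{1/q}|\le28\|\epsilon\|_q$.*

**Proof** Let $c=c_0/4$, so that $q=2+c_0/(2w)^2$. We may assume $\|\epsilon\|_q>0$. Fix $t$ and apply Lemma A.2(b), with both signs, to the process of Lemma A.3. For every $\lambda>0$, we get

$$\lambda|\dot L|-L\le1+(28\lambda\|\epsilon\|_q)^q.$$

Choosing $\lambda$ so that $28\lambda\|\epsilon\|_q=(1+L)^{1/q}$ gives

$$|\dot L|\le56\,\|\epsilon\|_q\,(1+L)^{1-1/q}.$$

Since $q\ge2$, the derivative of $(1+L)^{1/q}$ is at most $28\|\epsilon\|_q$ in absolute value. Integrating over $t\in[0,1]$ completes the proof. $\square$

**Theorem 3.2** *Some polytree of width at most $w$ with $N=2^d$ roots has a finding with $1/28\le Pr(\alpha)\le27/28$ and $|dPr'(\alpha)/d\epsilon|\ge N^\gamma/11$ at $\epsilon=0$. Hence no exponent $q\ge2+700/w^2$ is possible in Theorem 3.1.*

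**Proof** The graph is a complete binary tree of depth $d$, with edges directed toward the sink. It is its own elimination tree, and each nonempty separator is a single variable.

Suppose first that $w\le22$, so that $\gamma=.3$. Let each root be true with probability $p=(\sqrt5-1)/2$, and let every other variable be the negated conjunction of its parents. Since $1-p^2=p$, the sink is true with probability $p$. The derivative of this probability has absolute value $p(1-p)(2p)^d\ge N^{.3}/11$.

Now let $w\ge23$, so that $\gamma=1/2-100/w^2$. Put $\zeta=79/w^2<.15$, and let the roots be fair signs. For a variable at level $j$, let $Z_j$ be the conditional mean of the sum of its root ancestors, given its value. Thus $Z_0$ is a fair sign.

Given two parents with conditional means $Z_j$ and $\tilde Z_j$, let $Q$ be $Z_j+\tilde Z_j$ scaled to have variance 1. Their child records which of $w$ equal subintervals of $(-\pi/2,\pi/2)$ contains $\arctan Q$. Then $Z_{j+1}$ is the conditional mean of $Z_j+\tilde Z_j$ given the child.

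We show by induction that $EZ_j^4\le7(EZ_j^2)^2$, which is true for $j=0$. If it holds at level $j$, then $EQ^4\le(7+3)/2=5$. Let $Q_0$ be the point nearest to zero in the closure of the cell that contains $Q$. By the mean value theorem for the tangent, $|Q-Q_0|\le(\pi/w)(1+Q^2)$. Hence

$$E(Q-Q_0)^2\le8\pi^2/w^2\le\zeta.$$

The conditional mean of $Q$ given the child has no larger mean squared error, so

$$EZ_{j+1}^2\ge2(1-\zeta)EZ_j^2.$$

Conditioning does not increase the fourth moment. Therefore $EZ_{j+1}^4/(EZ_{j+1}^2)^2\le5/.85^2<7$, which completes the induction.

Since $1-\zeta\ge4^{-\zeta}$, we obtain $(EZ_d^2)^{1/2}\ge N^{1/2-\zeta}\ge N^\gamma$. Hölder's inequality gives $E|Z_d|\ge(EZ_d^2/7)^{1/2}$. The positive and negative parts of $Z_d$ each have mean $E|Z_d|/2$, so by Cauchy–Schwarz each sign has probability at least $1/28$.

Let $\alpha$ be the finding $Z_d>0$. The logarithmic derivative of a root's probability is half its value. Hence

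$$\frac{dPr'(\alpha)}{d\epsilon}\Big|_{\epsilon=0}=\tfrac12E(Z_d)_+\ge\frac{N^\gamma}{4\sqrt7}\ge\frac{N^\gamma}{11}.$$

In both cases, $\|\epsilon\|_q=|\epsilon|N^{1/q}$ and $L(\alpha)\le\ln28$. Letting $\epsilon\to0$ and then $N\to\infty$, an inequality of the form in Theorem 3.1 forces $1/q\ge\gamma$. This gives

$$q-2\le\frac{1-2\gamma}{\gamma}\le\frac{200}{.3\,w^2}<\frac{700}{w^2}.\qquad\square$$

**Theorem 3.3** *For every finding, $e^{-R}L(\alpha)\le L'(\alpha)\le e^RL(\alpha)$.*

**Proof** It suffices to show that $|\dot L|\le RL$ for each $t$.

For each row $r=(X,\mathbf u)$, let $\theta_r$, $s_r$ and $\epsilon_r$ denote its distribution at time $t$, its score and its change. Draw independent values $\omega_r\sim\theta_r$. Then, in topological order, give each variable the value drawn for the row selected by its parents. This generates $Pr^t$.

An instantiation of $An(V)$ occurs exactly when one specified row for each member of $An(V)$ shows a specified value. Call such a specification a *pattern* if $V$ is mentioned by $\alpha$ and the instantiation violates the condition on $V$. Then $\alpha$ holds exactly when $\omega$ matches no pattern. The rows of each pattern satisfy $\sum_r\epsilon_r\le R$.

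*Bounding the derivative.* Let $N_r$ be the set of values which, if substituted for $\omega_r$, would make $\alpha$ false. It depends only on the other rows. Put $\nu_r=\theta_r(N_r)$. Given $\alpha$ and the other rows, $\omega_r$ has the law $\theta_r$ conditioned to avoid $N_r$. Let $\mu_0$ be the mean of $s_r$ under this law.

If $\nu_r=0$, then $\mu_0=0$. Otherwise, let $\mu_1$ be the conditional mean of $s_r$ on $N_r$. From $(1-\nu_r)\mu_0+\nu_r\mu_1=0$ we get $|\mu_0|=\nu_r|\mu_0-\mu_1|\le\nu_r\epsilon_r$. Since $\dot L=-\sum_rE[s_r(\omega_r)\mid\alpha]$,

$$|\dot L|\le\sum_r\epsilon_r\,E[\nu_r\mid\alpha].\tag{8}$$

*Bounding the surprise.* Fix any order of the rows. Let $M_r$ be the set of values of row $r$ that would complete a pattern whose other rows all precede $r$ and are matched by $\omega$. This set depends only on earlier rows.

Consider drawing the rows in this order, each conditioned to avoid $M_r$, and stopping if that is impossible. Let $\omega$ satisfy $\alpha$ and have probability $P(\omega)>0$ under the independent draws. The new procedure produces it with probability

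$$P(\omega)\prod_r\frac1{1-\theta_r(M_r)}\ge P(\omega)\exp\sum_r\theta_r(M_r).$$

These probabilities sum to at most 1. By Jensen's inequality,

$$\sum_rE[\theta_r(M_r)\mid\alpha]\le L.\tag{9}$$

*Choosing the order.* Put the rows with $\epsilon_r=0$ first. Sort the others by independent random times in $[0,1]$, where the time of row $r$ has distribution function $u^{\epsilon_r}$. A row with $\epsilon_r>0$ comes last in a given pattern containing it with probability $\epsilon_r/\sum_{r'}\epsilon_{r'}\ge\epsilon_r/R$, where the sum is over the pattern.

Suppose $\omega$ satisfies $\alpha$ and $x\in N_r$. Substituting $x$ for $\omega_r$ completes some pattern, which must contain $r$. If $r$ comes last in that pattern, then $x\in M_r$. So $\epsilon_r\nu_r$ is at most $R$ times the average of $\theta_r(M_r)$ over orders. Averaging (9) over orders and using (8) gives $|\dot L|\le RL$. $\square$

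**Proof of Corollary 3.1** By Inequality 1, the last change contributes at most $|\eta|$. For the simultaneous change we use (2).

Put $u=(1+L^*)^{1/q}$. By Theorem 3.1 and the mean value theorem, each of the two surprises changes by at most

$$q\beta(u+\beta)^{q-1}\le q\,2^{q-2}(\beta u^{q-1}+\beta^q)\le4(\beta u^{q-1}+\beta^q),$$

since $q\le5/2$. This gives the first term of the minimum.

By Theorem 3.3, each surprise rises by at most $(e^R-1)L^*$ and falls by at most $(1-e^{-R})L^*$. Their difference therefore changes by at most $(e^R-e^{-R})L^*$, which is the second term. $\square$
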